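# Limits of Variable Selection for Skewed Heteroscedastic Response with a Few Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the cost of outliers in sparse transform-both-sides regression with a signed power $\eta\in(0,2)$. We assume standard Gaussian covariates, an $s$-sparse coefficient vector of unit length, and $n^\theta\le p$, $2\le s\le p^{1-\theta}$, $t=s\log p/n\to0$. A vanishing fraction $\epsilon$ of the responses receive shifts that may depend on the data. We find the minimax estimation rate for every $\eta$. For $\eta<1/2$ it is
$$t^{1/(1+2\eta)}+t^{\eta}\epsilon^{1-2\eta}+\epsilon .$$
The middle term can exceed both the outlier-free rate and $\epsilon$ by a power of $n$. One estimator attains the rate from the signs of the responses, without knowing $\eta$, $\epsilon$ or the error variance. We also find the order of the smallest selectable coefficient when $s$ is bounded or the shifts are made sequentially, and its exact constant when $s$ is fixed and the middle term dominates. Finally, for $\eta<1$ and fixed hyperparameters, the outlier-robust posteriors proposed for this model can miss the minimax rate by a power of $n$.

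## 1 Introduction

Transforming both the response and the regression function is a standard way to model skewness and heteroscedasticity while keeping a linear median (Carroll and Ruppert, 1984). Wang et al. (2016) use this idea for Bayesian variable selection, with the signed power transformation of Bickel and Doksum (1981). Because medical costs contain outliers, they add either sparse location shifts or heavy-tailed errors on the transformed scale. Their consistency theorem concerns data without outliers, and the robust extensions are supported by simulations and a data analysis. This leaves open what any method can achieve in the presence of outliers, and whether these extensions achieve it.

For linear regression, the effect of an outlier fraction $\epsilon$ is well understood. Gao (2020) obtained the sparse rate $\sqrt{s\log(ep/s)/n}+\epsilon$ using the regression depth of Rousseeuw and Hubert (1999). Stronger contamination is treated by Dalalyan and Thompson (2019) and Li and Neykov (2026), and a weaker response-only model by Diakonikolas et al. (2026). Ndaoud and Tsybakov (2020) give a selector that tolerates outliers. The standard lower bound, due to Chen, Gao and Ren (2018), is the outlier-free rate plus a total variation modulus of continuity.

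The signed power model differs because, for $\eta<1$, observations with median near zero have unbounded leverage. Leverage motivated the bounded-influence estimators of Carroll and Ruppert (1987). For $\eta\le1/2$ and Gaussian covariates, the Fisher information is infinite. The outlier-free exponent $1/(1+2\eta)$ for $\eta<1/2$ is familiar from cusp estimation (Ibragimov and Has'minskii, 1981) and from margin conditions in classification (Tsybakov, 2004).

In this article, we show that outliers destroy this gain gradually, through a regime that the standard lower bound misses. Let $\eta<1/2$ and perturb the coefficients by $\delta$. Hiding the perturbation among observations with median in $[-w,w]$ requires an outlier fraction of order $\delta w^\eta$. The remaining observations carry information of order $\delta^2w^{2\eta-1}$. Equating these quantities to $\epsilon$ and $t$ gives $\delta=t^\eta\epsilon^{1-2\eta}$. Under the assumptions of §2, we prove that this calculation is sharp for estimation. We obtain matching selection bounds for bounded $s$ or sequential shifts. To our knowledge, this intermediate rate has not been identified before for the model.

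## 2 Variable selection model

### 2.1 Transform-both-sides model with sparse shifts

Let $g(y)=\operatorname{sgn}(y)|y|^\eta/\eta$. This differs from the transformation of Wang et al. (2016) by a constant that cancels. Their location-shift model is
$$g(Y_i)=g(x_i^T\beta)+\gamma_i+\sigma e_i,\qquad i=1,\dots,n. \tag{1}$$
We take $x_i\sim N(0,I_p)$ and $e_i\sim N(0,1)$, all independent. The vector $\gamma$ has at most $k$ nonzero entries. Unless stated otherwise, it may depend on $\beta$, the covariates, the errors and external randomness. Thus any $k$ responses may be replaced.

We call the shifts *sequential* if $(x_l,e_l,\gamma_l)_{l\le i}$ is independent of $(x_l,e_l)_{l>i}$ for every $i$. This covers deterministic shifts and shifts that depend only on their own observation.

Let $\Theta$ be the set of unit vectors with at most $s$ nonzero entries. Let $\Theta(a)$ be the subset whose nonzero entries have magnitude at least $a$. The unit length fixes the scale of $Y$. Write $u_1,\dots,u_p$ for the coordinate vectors, and put
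$$\epsilon=k/n,\qquad v=(\log p)/n.$$
We fix $\eta\in(0,2)$, $\sigma>0$ and $\theta\in(0,1)$, and assume as $n\to\infty$ that
$$p\ge n^\theta,\qquad 2\le s\le p^{1-\theta},\qquad sv\to0,\qquad \epsilon\to0. \tag{2}$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on quantities held fixed. A worst-case probability is a supremum over $\beta$ and the permitted shifts.

For $0<w,t\le1$, define
$$I(w)=\int_w^2z^{2\eta-2}dz,\qquad w(t)=\min\Big\{1,\max\Big(t^{\frac1{1+2\eta}},\frac{\epsilon^2}t\Big)\Big\},\qquad r(t)=\sqrt{\frac{t}{I(w(t))}}+\epsilon.$$
The order of $I(w)$ is $w^{2\eta-1}$, $\log(2/w)$ or $1$ according as $\eta$ is below, equal to or above $1/2$. Hence
$$r(t)\asymp\begin{cases}t^{1/(1+2\eta)}+t^\eta\epsilon^{1-2\eta}+\epsilon,&\eta<1/2,\\ \sqrt{t/\log(2/w(t))}+\epsilon,&\eta=1/2,\\ \sqrt t+\epsilon,&\eta>1/2.\end{cases} \tag{3}$$

### 2.2 Sign-based procedures

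Our estimator combines regression depth with a scale-dependent correction in the spirit of Dümbgen and Spokoiny (2001). For each $w=2^{-l}$ with $0\le l\le\lceil\log_2n\rceil$, let $\mathcal H$ contain the two weight functions
$$1\{|z|\le w\},\qquad 1\{|z|\le1\}\min\big(1,\sqrt{w/|z|}\big). \tag{4}$$
With $\operatorname{sgn}(0)=0$, define
$$T(b,d,h)=\frac1n\sum_i\operatorname{sgn}(Y_i)\operatorname{sgn}(x_i^Td)\,h(x_i^Tb),\qquad \tau_t(h)=C_0(\sqrt t\,\|h\|_2+t).$$
Here $\|h\|_2^2=\int h^2$, and $C_0$ is a sufficiently large constant depending only on $\theta$.

Let $\mathcal N=-\mathcal N\subset\Theta$ be a $1/n$-net with at most $2(3np)^s$ points, and put $d(b,b')=b'-(b^Tb')b$. The estimator $\hat\beta$ minimizes over $\mathcal N$ the criterion
$$\Gamma(b)=\max_{b'\in\mathcal N,\,h\in\mathcal H}\big\{|T(b,d(b,b'),h)|-\tau_{sv}(h)\big\}. \tag{5}$$
Since $\Gamma(-b)=\Gamma(b)$, we choose the sign so that $\sum_i\operatorname{sgn}(Y_i)\operatorname{sgn}(x_i^T\hat\beta)\ge0$.

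For selection, compute this estimator from the first $\lfloor n/2\rfloor$ observations and call it $b$. Select $j$ if $|b_j|>1/2$. Otherwise, let $b^j$ be $b-b_ju_j$ scaled to unit length, and select $j$ if
$$|T(b^j,u_j,h)|>\tau_{2v}(h)+4\epsilon\quad\text{for some }h\in\mathcal H, \tag{6}$$
where $T$ is averaged over the remaining observations. Ndaoud and Tsybakov (2020) use a similar two-step scheme in linear regression.

## 3 Optimal estimation and selection for large $p$

The lower bounds below hold even if $\eta$, $\sigma$, $s$ and $k$ are known. All proofs are in the Appendix.

**Theorem 1.** *Under (1) and (2), there are constants $c,C>0$ with the following properties.*

*(a) For large $n$, every estimator has Euclidean error at least $c\,r(sv)$ with worst-case probability at least $1/2$ over $\Theta$, even under sequential shifts.*

*(b) The estimator (5) satisfies $\|\hat\beta-\beta\|\le C\,r(sv)$ with probability tending to one, uniformly over $\Theta$ and all shifts.*

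The total variation distance between the laws at two nearby unit vectors has the order of their Euclidean distance (Lemmas 1 and 3). For $\eta<1/2$, the standard lower bound therefore gives only the first and last terms of (3).

For example, take $\eta=1/4$, $p=n$ and fixed $s$, and ignore logarithms. With $k=n^{1/3}$ outliers, both of those terms are $n^{-2/3}$, but the minimax rate is $n^{-7/12}$. Outliers begin to matter at $k=n^{1/6}$, compared with $k=n^{1/2}$ in linear regression.

**Theorem 2.** *Under (1) and (2), let $a_n=r(v)+r(sv)/\sqrt s$. There are constants $c,C>0$ with the following properties.*

*(a) For large $n$, every selector misidentifies the support with worst-case probability at least $1/2$ over $\Theta(ca_n)$, even under sequential shifts.*

*(b) The selector (6) recovers the support with probability tending to one, uniformly over $\Theta(Ca_n)$ and sequential shifts. If $s$ is bounded, thresholding $\hat\beta$ at $Ca_n/2$ does so under all shifts.*

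For $\eta<1/2$, this threshold is
$$a_n\asymp s^{-1/2}(sv)^{1/(1+2\eta)}+v^\eta\epsilon^{1-2\eta}+\epsilon.$$
For fixed $s$, we can identify the constant throughout the range where the middle term dominates.

**Theorem 3.** *Assume (1) and (2), with $\eta<1/2$, fixed $s$ and $v^{(1+\eta)/(1+2\eta)}\ll\epsilon\ll v^{1/2}$. Allow all shifts. With $M_\eta=E|N(0,1)|^{1/(1-\eta)}$, put*
$$a_*=\sigma\,\frac{(1-2\eta)^\eta(4\eta)^{1-2\eta}}{\{(1-\eta)\sqrt{2/\pi}\,M_\eta^2\}^{1-\eta}}\;v^\eta\epsilon^{1-2\eta}.$$
*Fix $\kappa\in(0,1)$. Over $\Theta((1+\kappa)a_*)$, a selector using $\eta,\sigma,s,k$ has worst-case error probability tending to zero. Over $\Theta((1-\kappa)a_*)$, every selector has worst-case error probability at least $1/2-o(1)$.*

The proof uses clipped scores and least favourable distributions, ideas due to Huber (1965) and developed for regular models in Rieder (1994). Here the score has infinite variance, so we replace the usual quadratic-mean expansion by an $L^1$ expansion.

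The shifts in these lower bounds depend on the errors. The next result removes that dependence, using the Fourier matching idea found in Kotekal and Gao (2024).

**Proposition 1.** *Assume (1) and (2), and require $\gamma$ to be independent of the errors given the covariates. Let $\tilde r$ be $r(1/n)$ with $\epsilon$ replaced by $\epsilon/\sqrt{\log n}$. For some $c>0$ and large $n$, every test of $\beta=u_1$ against $\beta=\sqrt{1-c^2\tilde r^2}\,u_1+c\tilde r\,u_2$ has worst-case error probability at least $1/3$.*

Thus, for bounded $s$ and $p$ polynomial in $n$, the rates of Theorems 1 and 2 remain optimal up to logarithmic factors in this smaller class of shifts.

## 4 Bayesian methods for large errors

With $\eta$ known and the error hyperparameters fixed, each posterior of Wang et al. (2016) has the form
$$\Pi(db\mid\text{data})\propto\prod_i f\{g(Y_i)-g(x_i^Tb)\}\,\Pi(db). \tag{7}$$
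The density $f$ is normal, Student, slash or a two-component normal scale mixture. The last case includes their spike-and-slab prior on $\gamma_i$.

In each case $f$ is even and $(\log f)''$ is bounded. Indeed, if $U$ is the mixing precision, then $(\log f)''(y)=y^2\operatorname{var}(U\mid y)-E(U\mid y)$. For these families the conditional mean is bounded and the conditional variance is $O((1+y^2)^{-2})$.

Define
$$\bar\delta=\begin{cases}\epsilon^{1/(1+\eta)},&\eta<1/2,\\ \{\epsilon/\log(1/\epsilon)\}^{2/3},&\eta=1/2,\\ \epsilon^{1/(2-\eta)},&1/2<\eta<1.\end{cases}$$

**Theorem 4.** *In model (1), let $\eta<1$, $p\ge2$, $\epsilon\to0$ and $\beta=u_1$. Fix a positive even density $f$ with $(\log f)''$ bounded. Suppose the prior gives mass at least $e^{-q_n}$, where $q_n\ge1$, to each ball of radius $1/n$ centred at a unit vector in $\operatorname{span}(u_1,u_2)$. If $k\bar\delta^\eta/q_n\to\infty$, there are bounded shifts depending only on the covariates, and a constant $c>0$, such that*
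$$\Pi(\|b-\beta\|\le c\bar\delta\mid\text{data})\to0\quad\text{in probability}.$$

For the coefficient prior of Wang et al. (2016), one can take $q_n=O(\log(np))$ if the inclusion probability is $1/p$ or has a uniform hyperprior. If it is fixed, one can take $q_n=O(p+\log n)$.

Consider their simulation value $\eta=1/2$, with $p=n$, $s=2$, $k\asymp\sqrt n$ and $q_n=O(\log n)$. The posterior error is at least of order $n^{-1/3}(\log n)^{-2/3}$. The minimax rate is $\{\log n/(n\log\log n)\}^{1/2}$. Theorem 4 also covers priors on the unit sphere, so knowledge of $\|\beta\|$ does not explain the gap.

## 5 Discussion

Heavy-tailed errors limit the influence of large residuals. In the signed power model with $\eta<1$, moderate residuals at observations with median near zero can also be damaging. An optimal method must limit their weight, and (5) does so at the right scale automatically. The effect requires medians near zero, which can occur when the response is centred, as in the medical cost analysis of Wang et al. (2016).

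Our results assume independent Gaussian covariates, and computing (5) takes time exponential in $s$. We have not proved the selection upper bound for growing $s$ under non-sequential shifts. Theorem 4 does not cover priors on $\eta$ or on the error hyperparameters.

## Appendix

Let $P_\beta$ be the law of one unshifted pair $(x,Y)$. We use two standard facts.

*Coupling.* If two laws have the same $x$-marginal, maximal coupling given $x$ converts one into the other. It changes only $Y$, with probability equal to their total variation distance, denoted TV.

*Bernstein's inequality.* Suppose $n$ independent copies of a variable are bounded in magnitude by $L$ and have second moment at most $W$. With probability at least $1-2e^{-y}$, their average is within $\sqrt{2Wy/n}+2Ly/n$ of its mean.

### Preliminary bounds

The difference quotient of $g$ is homogeneous, and is continuous and positive on $|z|+|\xi|=1$. Therefore
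$$|g(z+\xi)-g(z)|\asymp|\xi|(|z|+|\xi|)^{\eta-1}. \tag{8}$$
Also, integration over $[w,2w]$ gives $I(w)\gtrsim w^{2\eta-1}$.

**Lemma 1.** *Let $\|b\|=1$ and $\|\beta-b\|\le\delta\le1$. Put $z=x^Tb$ and $\Delta=g(x^T\beta)-g(z)$. Then $E|\Delta|\lesssim\delta$ and $E\Delta^2\lesssim\delta^2I(\delta)$. If $\eta<1$ and $0<w\le1$, then also*
$$E|\Delta|1\{|z|\le w\}\lesssim\delta w^\eta,\qquad E\Delta^21\{|z|>w\}\lesssim\delta^2I(w).$$
*For $\eta<1$, all these bounds hold with an extra factor $e^{K\Delta^2}$ inside the expectation, for any fixed $K$.*

*Proof.* The variable $\xi=x^T(\beta-b)$ satisfies $|\xi|\le\delta(|z|+|z'|)$ for a standard normal $z'$ independent of $z$. For $\eta\ge1$, apply (8) directly. For $\eta<1$, (8) gives
$$|\Delta|\lesssim\min(|\xi||z|^{\eta-1},|\xi|^\eta). \tag{9}$$
The first bound gives the claim for $E|\Delta|$ and both truncated expectations. The second gives $E\Delta^21\{|z|\le\delta\}\lesssim\delta^{1+2\eta}\lesssim\delta^2I(\delta)$. Finally, $e^{K\Delta^2}\lesssim e^{(z^2+z'^2)/4}$ because $\eta<1$, and the Gaussian density absorbs this factor. ∎

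In particular, $\mathrm{TV}(P_\beta,P_b)\le E|\Delta|/\sigma\lesssim\delta$.

### Proof of Theorems 1(a) and 2(a)

**Lemma 2.** *For every $\kappa>0$ there is $c>0$ with the following property. If $0<t\le1$ and $\|\beta-u_1\|\le c\,r(t)$, then some set $\mathcal M=\{x:|x^Tu_1|\le\omega\}$, with $\omega\in[0,\infty]$, satisfies*
$$E|\Delta|1_{\mathcal M}\le\kappa\epsilon,\qquad E\Delta^21_{\mathcal M^c}\le\kappa t,$$
*where $\Delta=g(x^T\beta)-g(x^Tu_1)$.*

*Proof.* Put $w=w(t)$ and $\rho=\sqrt{t/I(w)}$. If $\rho\le\epsilon$, take $\omega=\infty$ and use $E|\Delta|\lesssim c\epsilon$. Otherwise apply Lemma 1 with $\delta=2c\rho$, in three cases.

If $\eta>1/2$, take $\omega=0$. Then $E\Delta^2\lesssim c^2t$.

If $\eta\le1/2$ and $w=t^{1/(1+2\eta)}$, again take $\omega=0$. For $\eta<1/2$ we have $\rho\asymp w$, so $\delta^2I(\delta)\lesssim c^{1+2\eta}t$. For $\eta=1/2$ we have $\rho=w/\sqrt{I(w)}$, so $I(\delta)\lesssim I(w)\log(1/c)$ and $\delta^2I(\delta)\lesssim c^2\log(1/c)\,t$.

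In the remaining case, $\eta\le1/2$ and $w\le\epsilon^2/t$. Take $\omega=w$. Then $\delta w^\eta\lesssim c\sqrt{tw}\le c\epsilon$ and $\delta^2I(w)=4c^2t$.

A small $c$ gives the conclusion in every case. ∎

Let $(m,t)$ be $(1,v)$ or $(s-1,sv)$. For $p-1\ge4m$, Lemma 4.10 of Massart (2007) gives a family $\mathcal A$ of $m$-subsets of $\{2,\dots,p\}$ with symmetric differences of size at least $m/2$ and
$$\log|\mathcal A|\ge0.2\,m\log\{(p-1)/m\}\gtrsim nt.$$
With $c$ from Lemma 2 and $\delta=c\,r(t)/2$, define
$$\beta^A=\sqrt{1-\delta^2}\,u_1+\frac{\delta}{\sqrt m}\sum_{j\in A}u_j,\qquad A\in\mathcal A.$$
These vectors lie in $\Theta(\delta/\sqrt m)$ and within $2\delta$ of $u_1$. They have distinct supports and pairwise distances at least $\delta/\sqrt2$.

Apply Lemma 2 to $\beta^A$. Let $Q_A$ be the law under which $x$ is standard normal and
$$g(Y)=g(x^Tu_1)+\Delta1_{\mathcal M^c}+\sigma e.$$
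Then $\mathrm{TV}(P_{\beta^A},Q_A)\le\kappa\epsilon/\sigma$ and $\mathrm{KL}(Q_A,P_{u_1})\le\kappa t/(2\sigma^2)$.

Couple the observations to $Q_A$ one at a time, and make no further changes once $k$ responses have changed. These shifts are sequential. By Markov's inequality, the resulting sample equals a sample from $Q_A^n$ except with probability at most $\kappa/\sigma$. Fano's inequality now shows that every rule for identifying $A$ has average error probability at least
$$1-\frac{\kappa nt/(2\sigma^2)+\log2}{\log|\mathcal A|}-\frac\kappa\sigma.$$
This exceeds $1/2$ for small $\kappa$ and large $n$. The choice $(s-1,sv)$ proves Theorem 1(a). The two choices together prove Theorem 2(a). ∎

### Proof of Theorems 1(b) and 2(b)

Let $D_\beta(b,d,h)$ be the mean of $T(b,d,h)$ without shifts, and put
$$J(h,\delta)=\int h(z)(|z|+\delta)^{\eta-1}dz.$$

**Lemma 3.** *Let $b,d$ be orthonormal and $\|\beta\|=1$. Put $\mu=|\beta^Td|$, and let $\rho$ be the distance from $\beta$ to $\operatorname{span}(b,d)$. For $h\in\mathcal H$, we have $D_\beta(b,d,h)=0$ if $\mu=0$, and in general $|D_\beta(b,d,h)|\gtrsim\mu J(h,\mu+\rho)$.*

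*Proof.* Changing the sign of $d$ if necessary, write $x^T\beta=\lambda z+\mu z'+\rho z''$. Here $z=x^Tb$, $z'=x^Td$ and $z''$ are independent standard normals. We have $E(\operatorname{sgn}Y\mid x)=G(x^T\beta)$, where $G=2\Phi(g/\sigma)-1$. With $\zeta=\lambda z+\rho z''$,
$$D_\beta(b,d,h)=\tfrac12E\big[h(z)\{G(\zeta+\mu|z'|)-G(\zeta-\mu|z'|)\}\big].$$
The integrand is nonnegative, and it vanishes if $\mu=0$.

Restrict to $|z'|,|z''|\in[1,2]$ and $\lambda zz''\ge0$. This event has probability bounded below given $z$. Since $h$ is supported on $[-1,1]$, the arguments of $G$ are bounded. By (8), the difference in braces is at least a constant times $\mu(|\zeta|+\mu)^{\eta-1}$. Finally,
$$|\zeta|+\mu\asymp|\lambda z|+\rho+\mu\asymp|z|+\rho+\mu,$$
because $|z|\le1$ and $|\lambda|+\mu+\rho\ge1$. ∎

**Lemma 4.** *Fix $K$. Let $1/n\le t\le1$, $w(t)\le w\le1$ and $\mu,\rho\in[0,1]$, with $\rho\le Kw$. Suppose*
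$$\mu J(h,\mu+\rho)\le K(\sqrt t\,\|h\|_2+t+\epsilon)\quad\text{for all }h\in\mathcal H.$$
*Then $\mu\lesssim\min\{w,\sqrt{t/I(w)}+\epsilon\}$.*

*Proof.* Round $w$ up to a power of two, which affects only constants. We have $t\le w^{1+2\eta}$. If $w<1$, we also have $t+\epsilon\le2\sqrt{tw}$.

If $\mu>w$, then $w<1$, and the first weight in (4) gives $w\mu^\eta\lesssim\sqrt{tw}\le w^{1+\eta}$. Thus $\mu+\rho\lesssim w$ in all cases.

If $w=1$ or $\eta>1/2$, use $h=1_{[-1,1]}$. Then $J\gtrsim1$ and $I(w)\asymp1$, which gives the claim.

Otherwise, for $\eta<1/2$, the first weight has $J\gtrsim w^\eta$, so $\mu\lesssim\sqrt t\,w^{1/2-\eta}$. For $\eta=1/2$, the second weight has $J\gtrsim\sqrt w\,I(w)$ and $\|h\|_2^2\asymp wI(w)$. Both cases give $\mu\lesssim\sqrt{t/I(w)}$. ∎

*Estimation.* Choose $b^*\in\mathcal N$ within $1/n$ of $\beta$. The unshifted summands of $T$ are bounded by one and have second moment at most $\|h\|_2^2$. By (2), $\log(|\mathcal N|^2|\mathcal H|)\lesssim s\log p$. Shifts change $T$ by at most $2\epsilon$, and Lemma 1 gives $|D_\beta-D_{b^*}|\le C/n$. Bernstein's inequality therefore gives, with probability tending to one,
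$$|T-D_{b^*}|\le\tau_{sv}(h)+2\epsilon+C/n$$
for all arguments occurring in (5).

Lemma 3 then implies $\Gamma(\hat\beta)\le\Gamma(b^*)\le2\epsilon+C/n$. Consequently, for every $h$,
$$|D_{b^*}(\hat\beta,d(\hat\beta,b^*),h)|\le2\tau_{sv}(h)+4\epsilon+2C/n.$$
Apply Lemmas 3 and 4 with $\mu=\|d(\hat\beta,b^*)\|$, $\rho=0$, $t=sv$ and $w=w(sv)$. One of $\pm\hat\beta$ is within $\sqrt2\mu$ of $b^*$. Since $r(sv)$ and $w(sv)$ are both $\gtrsim1/n$, we obtain, up to the sign of $\hat\beta$,
$$\|\hat\beta-\beta\|\lesssim\min\{r(sv),w(sv)\}. \tag{10}$$

To settle the sign, note that $E\{\operatorname{sgn}(Y)\operatorname{sgn}(x^Tb)\}$ is odd and Lipschitz on the unit sphere. At $b=\beta$ it equals the positive constant $E|G(z)|$. Its empirical version has error $O(\sqrt{sv}+\epsilon)=o(1)$ uniformly on $\mathcal N$, with probability tending to one. So the sign rule excludes $\hat\beta=-\beta+o(1)$. This proves (10) and Theorem 1(b).

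*Selection.* Halving the sample changes $r$ and $w$ by bounded factors, so the pilot $b$ satisfies (10). In particular, $|b_j|>1/2$ implies $\beta_j\ne0$ for large $n$.

Under sequential shifts, $b$ is independent of the unshifted second half. Condition on $b$, and apply Bernstein's inequality over at most $p|\mathcal H|$ pairs $(j,h)$. With probability tending to one,
$$|T(b^j,u_j,h)-D_\beta(b^j,u_j,h)|\le\tau_{2v}(h)+4\epsilon$$
for all of them. By Lemma 3, no zero coefficient is selected.

If $j$ is not selected, then $|D_\beta(b^j,u_j,h)|\le2\tau_{2v}(h)+8\epsilon$ for all $h$. Here $\mu=|\beta_j|$. Moreover $\rho\le\|b-\beta\|\lesssim w(sv)$, because $b\in\operatorname{span}(b^j,u_j)$. Lemmas 3 and 4, with $t=v$ and $w=\max\{w(v),w(sv)\}$, give
$$|\beta_j|\lesssim\sqrt{v/I(w)}+\epsilon\le a_n.$$
This proves the first claim of Theorem 2(b). For bounded $s$ we have $r(sv)\lesssim a_n$, so the second follows from Theorem 1(b). ∎

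### Proof of Theorem 3

For a unit vector $b$, the score is
$$\Lambda_b=\sigma^{-2}\{g(Y)-g(x^Tb)\}|x^Tb|^{\eta-1}x.$$

**Lemma 5.** *If $\eta<1/2$ and $\|\beta-b\|\le\delta\le1$, then*
$$E_b\Big|\frac{dP_\beta}{dP_b}-1-(\beta-b)^T\Lambda_b\Big|\lesssim\delta^{1+\eta}.$$

*Proof.* Use the notation of Lemma 1, and put $y=\Delta/\sigma$. Under $P_b$, the likelihood ratio is $\exp(ey-y^2/2)$, where $e$ is the standard normal error. Its conditional $L^1$ distance from $1+ey$ is $\lesssim\min(|y|,y^2)\le|y|^{1+\eta}$. By (9), $E|\Delta|^{1+\eta}\lesssim\delta^{1+\eta}$, since $(1-\eta)(1+\eta)<1$.

It remains to replace $\Delta$ by $\xi|z|^{\eta-1}$. Taylor's theorem for $|\xi|\le|z|/2$, and (9) otherwise, give
$$\big|\Delta-\xi|z|^{\eta-1}\big|\lesssim\min(|\xi||z|^{\eta-1},\xi^2|z|^{\eta-2}).$$
Integrate the first bound over $|z|\le\delta$ and the second over $|z|>\delta$. Each contributes $O(\delta^{1+\eta})$. ∎

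*The clipping level.* If $b_j=0$, then under $P_b$ the coordinate $\Lambda_{b,j}$ has the law of $\Lambda=ez'|z|^{\eta-1}/\sigma$, with three independent standard normals. Put $\alpha=1/(1-\eta)\in(1,2)$. Conditioning on $ez'$ and using dominated convergence gives, as $y\to\infty$,
$$P(|\Lambda|>y)\sim K_0y^{-\alpha},\qquad K_0=\sqrt{2/\pi}\,M_\eta^2\sigma^{-\alpha}.$$

Let $L=(1-2\eta)v/(4\eta\epsilon a_*)$, and let $\psi$ clip its argument to $[-L,L]$. The assumed range of $\epsilon$ implies
$$L\to\infty,\qquad a_*L\asymp v/\epsilon\to0,\qquad a_*^{1+\eta}=o(\epsilon),\qquad r(sv)\asymp a_*.$$
Integrating the tail gives
$$V:=E\psi(\Lambda)^2\sim\frac{2K_0L^{2-\alpha}}{2-\alpha},\qquad R:=E(|\Lambda|-L)_+\sim\frac{K_0L^{1-\alpha}}{\alpha-1}.$$
Substituting $a_*$ and $L$, we find
$$a_*^2V\sim2v,\qquad a_*R\sim4\epsilon. \tag{11}$$
Put $S=\sqrt{2vV}$, so that $S\asymp L\epsilon$. Since $E\Lambda\psi(\Lambda)=V+LR$,
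$$a_*E\Lambda\psi(\Lambda)=S+4L\epsilon+o(S). \tag{12}$$

*Upper bound.* Choose $\zeta$ with $a_*=o(\zeta)$ and $\zeta^{1+\eta}=o(\epsilon)$. Round each coordinate of $\hat\beta$ to a nearest multiple of $\zeta$, and normalize the result to obtain $b$.

By Theorem 1, $\|\hat\beta-\beta\|<\zeta/2$ with probability tending to one. On this event, coordinates with $\beta_j=0$ round to zero, and every other coordinate has at most two possible rounded values. Thus $b$ belongs to a deterministic list of at most $2^s$ vectors. Each is within $O(\zeta)$ of $\beta$ and is supported inside the support of $\beta$.

Select $j$ if $b_j\ne0$, or if the sample average $T_j$ of $\psi(\Lambda_{b,j})$ satisfies
$$|T_j|>(1+\kappa/2)S+2L\epsilon.$$

Fix $b$ in the list and $j$ with $b_j=0$. Symmetry in the $j$th covariate gives $E_b\psi(\Lambda_{b,j})=0$ and $E_b\psi(\Lambda_{b,j})\Lambda_{b,l}=0$ for $l\ne j$. Symmetry in the error gives $E_b\psi(\Lambda_{b,j})^2\Lambda_b=0$. Lemma 5 therefore yields
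$$E_\beta\psi(\Lambda_{b,j})=\beta_jE\Lambda\psi(\Lambda)+o(L\epsilon),\qquad E_\beta\psi(\Lambda_{b,j})^2=V+o(L^2\epsilon).$$

Apply Bernstein's inequality to the unshifted averages, for every $b$ in the list. Use $y=\log p+\sqrt{\log p}$ when $\beta_j=0$, and $y=\sqrt{\log p}$ otherwise. Since $v=o(\epsilon)$, the respective deviations are at most $S+o(S)$ and $o(S)$, simultaneously with probability tending to one.

Shifts change each average by at most $2L\epsilon$. Hence $|T_j|\le S+2L\epsilon+o(S)$ when $\beta_j=0$. By (12), $|T_j|\ge(1+\kappa)S+2L\epsilon-o(S)$ when $|\beta_j|\ge(1+\kappa)a_*$. The selector is therefore correct.

*Lower bound.* Put $a=(1-\kappa)a_*$. For $2\le j\le p$, define
$$\beta^j=\sqrt{1-a^2}\,u_1+au_j,\qquad dQ_j=\{1+a\psi(\Lambda_{u_1,j})\}\,dP_{u_1}.$$
Because $aL\to0$ and the clipped score is odd in the error, $Q_j$ is a probability law with standard normal covariates. Lemma 5 and (11) give
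$$\mathrm{TV}(P_{\beta^j},Q_j)\le aR/2+O(a^{1+\eta})=\{2(1-\kappa)+o(1)\}\epsilon. \tag{13}$$

Let $Z_j=dQ_j^n/dP_{u_1}^n$. Expanding the logarithm, which is valid since $aL\to0$, shows that under $Q_j^n$ the variable $\log Z_j$ has mean
$$(1+o(1))\,na^2V/2=\{(1-\kappa)^2+o(1)\}\log p$$
and variance $O(\log p)$. Hence $Q_j^n(Z_j>p^{1-\kappa})\to0$.

Under $P_{u_1}^n$, the $Z_j$ are independent with mean one, given the responses and the first covariate. Splitting each at $p^{1-\kappa}$ gives
$$E\Big|\frac1{p-1}\sum_jZ_j-1\Big|\le\Big(\frac{p^{1-\kappa}}{p-1}\Big)^{1/2}+2Q_2^n(Z_2>p^{1-\kappa})\to0. \tag{14}$$

Draw $j$ uniformly, and couple samples $\mathcal D_1\sim P_{\beta^j}^n$ and $\mathcal D_2\sim Q_j^n$ with common covariates. Since $k\to\infty$, (13) shows that they differ in at most $2k$ responses with probability tending to one. On that event, let $\mathcal D$ differ from each in at most $k$ responses. Otherwise put $\mathcal D=\mathcal D_1$. Then $\mathcal D$ is a permitted sample under $\beta^j$.

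Under $u_1$, take the unshifted sample $\mathcal D_0$ and draw a new sample from the conditional law of $\mathcal D$ given $\mathcal D_2=\mathcal D_0$. Use it if it changes at most $k$ responses, and retain $\mathcal D_0$ otherwise. By (14), the result has law within $o(1)$ in total variation of the law of $\mathcal D$. The true support is $\{1\}$ in one experiment and has two elements in the other. The two error probabilities therefore sum to at least $1-o(1)$. ∎

### Proof of Proposition 1

Apply Lemma 2 with $t=1/n$ and with $\epsilon/\sqrt{\log n}$ in place of $\epsilon$. Choose a real Schwartz function $F$ whose Fourier transform equals one on $[-1,1]$. Put $\Omega=3\sqrt{\log n}/\sigma$ and $F_\Omega(y)=\Omega F(\Omega y)$.

For $x\in\mathcal M$, let $\nu(dy)=\{F_\Omega(y-\Delta)-F_\Omega(y)\}dy$. Its positive and negative parts $\nu_\pm$ have a common mass $m\lesssim\Omega|\Delta|$. Write $[y]$ for the point mass at $y$. Independently of the error, draw
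$$\gamma\sim\frac{[0]+\nu_+}{1+m}\ \text{ under }u_1,\qquad \Delta+\gamma\sim\frac{[\Delta]+\nu_-}{1+m}\ \text{ under the alternative}.$$
Set $\gamma=0$ outside $\mathcal M$. Each observation is shifted with probability $O(\kappa\epsilon)$. Stopping after $k$ shifts therefore changes either sample law by $O(\kappa)$ in total variation.

The two displayed laws differ by $\pm([\Delta]-[0])*([0]-F_\Omega)/(1+m)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $H=\phi_\sigma-\phi_\sigma*F_\Omega$. On $\mathcal M$, the two conditional laws of $g(Y)$ are thus within $\|H\|_1$ in total variation. Since $\hat H$ vanishes on $[-\Omega,\Omega]$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|H\|_1\lesssim\|\hat H\|_2+\|\hat H'\|_2\lesssim e^{-\sigma^2\Omega^2/4}=o(n^{-2}).$$
The observations outside $\mathcal M$ contribute total Kullback–Leibler divergence at most $\kappa/(2\sigma^2)$. By Pinsker's inequality, the sample laws are within $O(\sqrt\kappa)+o(1)$ in total variation. For small $\kappa$ this is below $1/3$, which proves the claim. ∎

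### Proof of Theorem 4

Put $\ell=\log f$. By Jensen's inequality, $\exp\{E\ell(y+\sigma e)\}\le Ef(y+\sigma e)$, which is integrable in $y$. Hence $E\ell(y+\sigma e)$ cannot be nondecreasing, and some $y_0$ has $m:=-E\ell'(y_0+\sigma e)>0$. Define
$$A=\{x:|x^Tu_1|\le\epsilon,\ 1\le x^Tu_2\le2\},\qquad\gamma_i=y_01_A(x_i).$$
Here $\epsilon\lesssim P(A)\le\epsilon/2$ and $k\to\infty$. Stopping after $k$ shifts changes the sample with probability $o(1)$, so we may analyse the unstopped sample, whose observations are independent.

Let $\delta=c_1\bar\delta$, with $c_1$ small. For large $n$, the definition of $\bar\delta$ gives
$$1/n\le\epsilon=o(\delta),\qquad\delta^2I(\delta)\le Cc_1\epsilon\delta^\eta. \tag{15}$$
Write $\Delta_b=g(x^Tb)-g(x^Tu_1)$. The working log-likelihood ratio of one observation is
$$\lambda_b=\ell(\gamma+\sigma e-\Delta_b)-\ell(\gamma+\sigma e)=-\ell'(\gamma+\sigma e)\Delta_b+O(\Delta_b^2).$$
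Since $\ell'$ is odd, $-E\{\ell'(\gamma+\sigma e)\mid x\}=m1_A$.

*Numerator.* The function $\ell'$ is Lipschitz, so Gaussian concentration gives
$$E(e^{\lambda_b}\mid x)\le\exp(m1_A|\Delta_b|+C\Delta_b^2).$$
Suppose $\|b-u_1\|\le\kappa\delta$ with $\kappa\le1$. The second bound in (9) gives $E1_A|\Delta_b|e^{C\Delta_b^2}\lesssim\epsilon(\kappa\delta)^\eta$. Using $e^y\le1+ye^y$, Lemma 1 and (15), we obtain
$$Ee^{\lambda_b}\le\exp\{C(\kappa^\eta+c_1)\epsilon\delta^\eta\}. \tag{16}$$

*Denominator.* Let $B$ be the ball of radius $1/n$ about $b_0=\sqrt{1-\delta^2}\,u_1+\delta u_2$. On $A$, we have $\Delta_{b_0}\ge g(\delta-\epsilon)-g(\epsilon)\ge\delta^\eta/2$ for large $n$. For $b\in B$, (9) gives
$$E1_A|\Delta_b-\Delta_{b_0}|\lesssim\epsilon n^{-\eta}=o(\epsilon\delta^\eta).$$
Lemma 1 and (15) now imply, uniformly on $B$,
$$E\lambda_b\ge c_2\epsilon\delta^\eta,\qquad E\lambda_b^2\lesssim E(\Delta_b^2+\Delta_b^4)\lesssim\epsilon\delta^\eta.$$
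The constant $c_2>0$ does not depend on $\kappa$, nor on $c_1$ once $c_1$ is small.

Put $N=k\delta^\eta$, so that $N/q_n\to\infty$. As in Ghosal, Ghosh and van der Vaart (2000), apply Jensen's inequality to the prior conditioned on $B$, followed by Chebyshev's inequality. With probability tending to one,
$$\int\exp\Big(\sum_i\lambda_{b,i}\Big)\Pi(db)\ge\exp(-q_n+c_2N/2).$$
For small $c_1$ and $\kappa$, (16) shows that the same integral over $\|b-u_1\|\le\kappa\delta$ has expectation at most $\exp(c_2N/4)$. By Markov's inequality, the ratio of the two integrals tends to zero in probability. The theorem follows with $c=\kappa c_1$. ∎
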